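# How Far Can Bi-Log-Concavity Be Weakened? A Sharp Threshold at Order One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen, Kolesnyk and Wilke showed that concavity of $\log F$ and $\log(1-F)$ turns a confidence band for a distribution function $F$ into confidence bounds for its moments, density and hazard function. We weaken this constraint by imposing it only on the lower and upper partial moments of order $r>0$. For every $r$, the bounds for moments, and for the moment generating function in the interior of its domain, keep the rates known for $r=0$. For the density there is a threshold. If $r<1/2$, the density is locally Hölder continuous inside the support with the sharp exponent $1-2r$, and consistent confidence bands exist on compact subintervals. If $r\ge 1/2$, every honest lower $(1-\alpha)$-confidence bound for the density or hazard at a point is trivial with probability at least $1-\alpha$. This holds for every sample size and every member of the model that has a density. For $0<r<1/2$, the optimal length of honest intervals for the density at an interior point has order $n^{-(1-2r)/(3-4r)}$ at the least favourable fixed distribution and $n^{-(1-r)/(3-2r)}$ at a Gaussian one. A single interval attains both rates.

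**AMS subject classifications.** 62G15, 62G07, 62G20, 26A33.

**Key words.** fractional derivative, hazard, honest confidence region, lower bound, partial moment, shape constraint.

## 1 Introduction

A large sample determines its distribution function $F$ uniformly. Without further assumptions, however, it yields no informative confidence bounds for the mean or for the value of a density (Bahadur and Savage, 1956; see also Donoho, 1988). Shape constraints can remove this obstacle without requiring any smoothness constant. Examples are the density bands of Hengartner and Stark (1995) and Walther et al. (2022). These bands are *honest*, that is, their coverage is guaranteed for each distribution in the model and each sample size.

Dümbgen, Kolesnyk and Wilke (2017), henceforth DKW, found a remarkably weak constraint of this kind. They call $F$ bi-log-concave if $\log F$ and $\log(1-F)$ are concave. This permits any number of modes, yet it forces exponential tails and a density which is locally Lipschitz inside the support. As a result, an ordinary confidence band for $F$ gives consistent honest bounds for moments, the moment generating function, the density and the hazard function.

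Saumard (2019) studied isoperimetry and convolutions in this class. Laha, Miao and Wellner (2021) enlarged it by replacing the logarithm with a negative power. Their bi-$s^*$-concave distributions still have positive densities with two-sided bounds on the derivative. They may have polynomial tails, however, so inference on high moments and on the moment generating function is lost.

We ask how far one can go while retaining inference on all these quantities. To this end we keep the logarithm and replace the two tail probabilities with partial moments. For $r>0$ let
$$
A_F(x):=\int (x-t)_+^r\,F(dt),\qquad B_F(x):=\int (t-x)_+^r\,F(dt),
$$
and for $r=0$ let $A_F:=F$ and $B_F:=1-F$.

**Definition (Bi-log-concavity of order $r$).** The class $\mathcal F_r$ consists of all non-degenerate distribution functions $F$ with finite $r$-th absolute moment such that $\log A_F$ and $\log B_F$ are concave functions from $\mathbb R$ to $[-\infty,\infty)$.

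These classes are affine invariant and grow with $r$, and $\mathcal F_0$ is the model of DKW. One-sided conditions of integer order are familiar. Log-concavity of $B_F$ for $r=1$ means decreasing mean residual life (see Bagnoli and Bergstrom, 2005), and higher integers give the iterated failure rate classes (Fagiuoli and Pellerey, 1993; Arab et al., 2020). Partial moments of fractional order appear in the stochastic dominance relations of Fishburn (1976). We are not aware of earlier work on regularity or inference under the two-sided fractional constraint.

Our results on honest confidence bounds are summarised below. Statements on the density refer to points inside the support, and those on the moment generating function (m.g.f.) to the interior of its domain.

| order | moments and m.g.f. | upper bounds for the density | lower bounds for the density |
|---|---|---|---|
| $0<r<1/2$ | consistent | consistent | consistent |
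| $1/2\le r<1$ | consistent | consistent if the density is continuous | necessarily trivial |
| $r\ge1$ | consistent | cannot be consistent throughout the model | necessarily trivial |

On this scale, therefore, the hypothesis of DKW can be weakened to every order below $1/2$, and not to $1/2$ itself. The breakdown is abrupt. At a Gaussian distribution, the exponent in the optimal interval length tends to $1/4$ as $r\uparrow1/2$. At $r=1/2$, no sample size suffices to establish that the density is positive at a given point.

Section 2 describes the classes $\mathcal F_r$. Section 3 extends the consistency results of DKW, and Section 4 contains the lower bounds. The proofs are collected in Section 5. We do not address the numerical computation of the bands.

## 2 Bi-log-concavity of order $r$

Let $J(F)$ be the interior of $\{0<F<1\}$, and let $\|\cdot\|_\infty$ be the supremum norm. Densities of $F$ and $G$ are denoted by $f$ and $g$. We use a version which is continuous on $J(F)$ or $J(G)$ whenever there is one.

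**Theorem 1.**

*(i) If $0\le r<r'$, then $\mathcal F_r\subset\mathcal F_{r'}$. Each member of these classes has a finite moment generating function near $0$.*

*(ii) If $0<r<1$, each $F\in\mathcal F_r$ has a bounded density.*

*(iii) If $0<r<1/2$, this density is locally Hölder continuous on $J(F)$ with exponent $1-2r$. The exponent cannot be increased: for some $F\in\mathcal F_r$ with $J(F)=\mathbb R$, the ratio $(f(x)-f(0))/|x|^{1-2r}$ has a positive limit as $x\to0$.*

*(iv) If $1/2\le r<1$, the members of $\mathcal F_r$ whose density has essential infimum $0$ on every nonvoid open interval form a dense $G_\delta$ subset of the complete metric space $(\mathcal F_r,\|\cdot\|_\infty)$. None of them has a continuous density on $J(F)$.*

By part (iii), the local Lipschitz property in Theorem 1 of DKW fails at every positive order. Positivity of the density, which is also part of that theorem, is lost before continuity is.

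**Example (A density with an interior zero).** For $0<r<1/2$ consider the bimodal density
$$
f(x)=(1-r)\,|x|^{1-2r}\,1_{[|x|\le1]} .
$$
We show in Section 5 that its distribution function belongs to $\mathcal F_r$ if and only if $r\ge(3-\sqrt5)/2\approx0.382$. Since $f(0)=0$, it is not bi-$s^*$-concave for any $s^*$ (Laha et al., 2021, Theorem 3).

**Remark (Origin of the threshold).** Log-concavity bounds $A_F''$ and $B_F''$ from above only. For $0<r<1$ and a smooth, compactly supported density,
$$
\int_0^\infty t^{-r}\bigl(A_F''(y+t)+B_F''(y-t)\bigr)\,dt\;=\;-2\pi r\cot(\pi r)\,f(y). \tag{1}
$$
Upper bounds on the integrand thus give a lower bound on $f(y)$ as long as $\cot(\pi r)>0$. We shall prove and use a localised form of (1).

Identity (1) is a variant of the classical relations between left- and right-sided fractional integrals (Samko et al., 1993). The same critical value also separates recurrence from transience for the oscillating random walk of Kemperman (1974). Our comparison function $|x|^{1-2r}$ is an analogue of the power Lyapunov functions which Menshikov, Petritis and Wade (2018) use for that walk.

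## 3 Confidence bands and their consistency

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and empirical distribution function $\hat F_n$. Let $(L_n,U_n)$ be a confidence band for $F$ with non-decreasing boundaries in $[0,1]$ and coverage at least $1-\alpha$. Following DKW, we put
$$
\mathcal C_n:=\{G\in\mathcal F_r: L_n\le G\le U_n\},\qquad L_n^o:=\inf_{G\in\mathcal C_n}G,\qquad U_n^o:=\sup_{G\in\mathcal C_n}G .
$$
If $\mathcal C_n$ is empty, then $L_n^o:=1$ and $U_n^o:=0$, and suprema over empty sets are $0$. For $F\in\mathcal F_r$ we have $\mathbb P(F\in\mathcal C_n)\ge1-\alpha$, so all bounds derived from $\mathcal C_n$ are simultaneously honest.

In asymptotic statements $F$ is fixed and $n\to\infty$. Outer probabilities are used where necessary. Let
$$
\varepsilon_n:=\max\{\|L_n-F\|_\infty,\|U_n-F\|_\infty\}.
$$
For rates we need the following assumption.

**Condition (∗).** For some $\gamma\in[0,1/2)$, uniformly on $\mathbb R$,
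$$
\max\{|L_n-F|,|U_n-F|\}\le O_p(1)\Bigl(n^{-1/2}\bigl(F(1-F)\bigr)^\gamma+n^{-1/(2-2\gamma)}\Bigr).
$$

For continuous $F$ this follows from the condition of the same name in DKW. The proof of their Theorem 5 gives the bound where $\min(F,1-F)$ exceeds a multiple of $n^{-1/(2-2\gamma)}$, and monotonicity extends it to $\mathbb R$. In particular, it holds for the Kolmogorov–Smirnov band with $\gamma=0$, and for their refined version of Owen's band with any $\gamma\in(0,1/2)$.

Let $T_1$ and $T_2$ be the suprema of all $t$ such that $\int e^{-tx}F(dx)$ and $\int e^{tx}F(dx)$, respectively, are finite. For a locally absolutely continuous function $\phi$ put
$$
\Delta_n(\phi):=\sup_{G:\,L_n^o\le G\le U_n^o}\Bigl|\int\phi\,dG-\int\phi\,dF\Bigr|,
$$
where $G$ runs through arbitrary distribution functions.

**Theorem 2.** *Let $r>0$ and $\varepsilon_n\to_p0$.*

*(i) If $F$ is non-degenerate and $F\notin\mathcal F_r$, then $\mathbb P(\mathcal C_n=\emptyset)\to1$.*

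*(ii) Let $F\in\mathcal F_r$ and $|\phi'(x)|\le C\exp(b_1(-x)_++b_2x_+)$ with $0\le b_j<T_j$. Then $\Delta_n(\phi)\to_p0$. Under Condition (∗), $\Delta_n(\phi)=O_p(n^{-\beta})$ for each $\beta\in(0,1/2]$ with*
$$
\beta<\frac{1-\max\{b_1/T_1,b_2/T_2\}}{2(1-\gamma)} .
$$

*(iii) Let $F\in\mathcal F_r$ and $|\phi'(x)|\le C(1+|x|)^{k-1}$ with $k\ge1$. Under Condition (∗), $\Delta_n(\phi)$ is $O_p(n^{-1/2})$ if $\gamma>0$ and $O_p(n^{-1/2}(\log n)^k)$ if $\gamma=0$.*

These are the conclusions which DKW obtain for $r=0$. For local quantities the order matters. From now on $\lambda_G$ denotes any one of the density $g$, the hazard function $g/(1-G)$ and the reverse hazard function $g/G$.

**Theorem 3.** *Let $F\in\mathcal F_r$, let $\varepsilon_n\to_p0$, and let $K\subset J(F)$ be a compact interval.*

*(i) If $0<r<1/2$, there is a constant $C$ such that, with probability tending to one,*
$$
\sup_{G\in\mathcal C_n}\ \sup_{K}|\lambda_G-\lambda_F|\le C\,\varepsilon_n^{(1-2r)/(2-2r)} .
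$$

*(ii) If $0<r<1$ and $f$ is continuous on $J(F)$, then $\sup_{G\in\mathcal C_n}\operatorname{ess\,sup}_K\,(g-f)_+\to_p0$.*

## 4 Lower bounds

The restrictions on $r$ in Theorem 3 cannot be removed by any method. This remains true if coverage is demanded only on $\mathcal F_r^\infty$, the set of members of $\mathcal F_r$ with a strictly positive and infinitely differentiable density. So the obstruction has nothing to do with the choice of a version of the density.

**Theorem 4.** *Fix $x_0\in\mathbb R$, $\alpha\in(0,1)$ and $n\ge1$.*

*(i) Let $r\ge1/2$, and let $\ell_n$ be a statistic with $\mathbb P_G(\ell_n\le\lambda_G(x_0))\ge1-\alpha$ for all $G\in\mathcal F_r^\infty$. Then*
$$
\mathbb P_F(\ell_n\le0)\ge1-\alpha
$$
*for every $F\in\mathcal F_r$ which has a density.*

*(ii) Let $u_n$ be a statistic with $\mathbb P_G(u_n\ge\lambda_G(x_0))\ge1-\alpha$ for all $G\in\mathcal F_r^\infty$. If $r>1$, then $\mathbb P_F(u_n=\infty)\ge1-\alpha$ for every $F\in\mathcal F_r$ which has a density. If $r=1$ and $F$ is Gaussian, then $\mathbb P_F(u_n\ge\lambda_F(x_0)+c)\ge1-\alpha$, where $c>0$ depends only on $F$ and $x_0$.*

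Below the threshold we can determine the price of the weaker constraint. Call $[\ell_n,u_n]$ an honest interval for the density at $x_0$ if
$$
\mathbb P_G\bigl(\ell_n\le g(x_0)\le u_n\bigr)\ge1-\alpha\quad\text{for all }G\in\mathcal F_r\text{ with }x_0\in J(G).
$$

**Theorem 5.** *Let $0<r<1/2$, $0<\alpha<1/2$, and*
$$
\rho_1:=\frac{1-2r}{3-4r},\qquad \rho_2:=\frac{1-r}{3-2r}.
$$

*(i) There are honest intervals such that $u_n-\ell_n=O_p(n^{-\rho_1})$ for each $F\in\mathcal F_r$ with $x_0\in J(F)$. The same intervals satisfy $u_n-\ell_n=O_p(n^{-\rho_2})$ if, in addition, $f$ is Lipschitz continuous near $x_0$.*

*(ii) Let $F_2$ be any Gaussian distribution function. There is an $F_1\in\mathcal F_r$ with $J(F_1)=\mathbb R$ such that all honest intervals satisfy*
$$
\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P_{F_j}\bigl(u_n-\ell_n\ge c\,n^{-\rho_j}\bigr)\ge1-2\alpha\qquad\text{for }j=1,2 .
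$$

The faster rate in part (i) applies in particular when $F$ is bi-log-concave in the original sense. Both exponents tend to $1/3$ as $r\downarrow0$. As $r\uparrow1/2$, we have $\rho_1\to0$ and $\rho_2\to1/4$.

## 5 Proofs

Constants $C$ may change from line to line, and $x_+^s:=0$ for $x\le0$ even if $s\le0$. Reflection of the real line preserves $\mathcal F_r$ and interchanges the two partial moments, so it often suffices to treat one of them.

For $r>0$, Fubini's theorem shows that $A_F$ is locally absolutely continuous. For $r=0$ we use two facts from Section 2 of DKW: each $F\in\mathcal F_0$ has a bounded density, and its moment generating function is finite near $0$. We also use that convolution preserves log-concavity (Prékopa, 1973). In particular, Gaussian distributions belong to every $\mathcal F_r$.

### 5.1 Tails

**Lemma 6.** *Let $r>0$, and let $G_m\in\mathcal F_r$ converge weakly to a distribution function $F$. Then $\sup_m\int e^{b|x|}G_m(dx)<\infty$ for some $b>0$. Consequently $A_{G_m}\to A_F$ and $B_{G_m}\to B_F$ pointwise, and $F\in\mathcal F_r$ unless $F$ is degenerate.*

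**Proof.** Let $X\sim G_m$ and $B:=B_{G_m}$. By tightness and a common shift we may assume that $\mathbb P(X\ge0)\ge1/2$ for all $m$. Put $\tau:=B(0)^{1/r}$. If $\tau=0$, then $X_+=0$, so suppose that $\tau>0$.

With $c:=(2e)^{1/r}$ we have $B(-c\tau)\ge(c\tau)^r/2=eB(0)$. Concavity of $\log B$ gives $B(x)\le\tau^re^{-x/(c\tau)}$ for $x\ge0$. Hence $Y:=X_+/\tau$ satisfies
$$
\mathbb EY^r=1,\qquad \mathbb P(Y>y+1)\le\tau^{-r}B(\tau y)\le e^{-y/c}\quad(y\ge0).
$$
Thus $\mathbb EY^{2r}$ is bounded in terms of $r$ alone. By the Paley–Zygmund inequality, $\mathbb P(X\ge2^{-1/r}\tau)\ge1/(4\,\mathbb EY^{2r})$. Tightness now shows that $\tau$ is bounded in $m$, so the right tails decay exponentially, uniformly in $m$. The left tails are treated by reflection. The remaining claims follow from uniform integrability and the fact that pointwise limits preserve log-concavity. ∎

**Lemma 7.** *Let $r>0$, $F\in\mathcal F_r$ and $0<b<T_2$. There are $\varepsilon,z,C>0$ such that each $G\in\mathcal F_r$ with $\|G-F\|_\infty\le\varepsilon$ satisfies*
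$$
1-G(x)\le C\,(1-G(x'))\,e^{-b(x-x')}\qquad\text{for }x\ge x'\ge z .
$$

**Proof.** Fix $y\in J(F)$. Since $b<T_2$, we have $e^{bz}B_F(z)\to0$ as $z\to\infty$. So $B_F(z)<e^{-b(z-y)}B_F(y)$ for some $z>\max(y,0)$. By Lemma 6, the same inequality holds for $B:=B_G$ if $\varepsilon$ is small. Concavity of $\log B$ then yields
$$
B(x)\le B(x')e^{-b(x-x')}\qquad\text{for }x\ge x'\ge z .
$$
Choose $c>0$ with $2^re^{-bc/2}\le1/2$. Splitting the integral $B(x')$ at $x'+c$ gives
$$
B(x')\le c^r(1-G(x'))+2^rB(x'+c/2)\le c^r(1-G(x'))+B(x')/2 .
$$
For $x\ge x'+1$ it follows that
$$
1-G(x)\le B(x-1)\le2c^re^b(1-G(x'))e^{-b(x-x')}.
$$
For $x'\le x<x'+1$ the claim holds with $C=e^b$. ∎

### 5.2 One-sided bounds for fractional derivatives

Write $I_rw(x):=\int(x-t)_+^rw(t)\,dt$. If $w$ is absolutely continuous with compact support, then by Fubini's theorem $(I_rw)'=I_r(w')$ is locally absolutely continuous for every $r>0$, and
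$$
(I_rw)''(x)=r\int_0^\infty w'(x-t)\,t^{r-1}dt\quad\text{almost everywhere}. \tag{2}
$$

In the rest of this subsection $0<r<1$. For any absolutely continuous $w$ with $w'\in L^1(\mathbb R)$, let $Dw=D_rw$ be the right-hand side of (2). Its mirror image is
$$
\tilde Dw(x):=-r\int_0^\infty w'(x+t)t^{r-1}dt .
$$
Note that $D[w(\cdot/h)]=h^{r-1}(Dw)(\cdot/h)$ for $h>0$. If $w'$ is bounded near $x$, partial integration gives Marchaud's formula
$$
Dw(x)=r(1-r)\int_0^\infty\bigl(w(x)-w(x-t)\bigr)t^{r-2}dt. \tag{3}
$$
So $Dw(x)\ge0$ if such a point $x$ is a global maximiser of $w$, and $Dw(x)\le0$ if it is a global minimiser.

The following function serves both as a barrier and as a building block for the examples.

**Lemma 8.** *For $0<r<1/2$ let $a:=1-2r$ and*
$$
v(x)=v_r(x):=\bigl(\min(|x|,1)^a-1\bigr)/a .
$$
*Then $\|v\|_1\le2$, $Dv\le0$ on $(-\infty,0)$ and $Dv\le1$ on $(0,\infty)$. Moreover,*
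$$
Dv(x)=r\int_1^\infty t^{-2r}(x+t)^{r-1}dt\in[1/2,1]\qquad\text{for }0<x\le1. \tag{4}
$$

**Proof.** We have $\|v\|_1=2/(1+a)$ and $v'(t)=\operatorname{sign}(t)|t|^{-2r}1_{[|t|<1]}$. The claim for $x<0$ follows. For $0<x\le1$,
$$
Dv(x)=r\int_0^xt^{-2r}(x-t)^{r-1}dt-r\int_0^1t^{-2r}(x+t)^{r-1}dt .
$$
The two standard forms of the beta integral give
$$
\int_0^xt^{-2r}(x-t)^{r-1}dt=x^{-r}\,\frac{\Gamma(1-2r)\Gamma(r)}{\Gamma(1-r)}=\int_0^\infty t^{-2r}(x+t)^{r-1}dt .
$$
This proves the formula in (4), and the bounds follow from $t\le x+t\le2t$. For $x\ge1$,
$$
Dv(x)=r\int_0^1t^{-2r}\bigl[(x-t)^{r-1}-(x+t)^{r-1}\bigr]dt,
$$
which decreases in $x$. ∎

For a kernel $W$ we write $W_h:=h^{-1}W(\cdot/h)$.

**Lemma 9.** *There are a kernel $W^+$, a kernel $W^-$ if $r<1/2$, and a constant $C$, all depending only on $r$, such that $\int W^\pm=1$, $|W^\pm(s)|\le C(1+|s|)^{r-2}$, and the following holds. Let $g$ have a continuous, bounded and integrable derivative, and let $h,M>0$.*

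*(i) If $Dg\le M$ on $[y-h,y]$, then $g(y)\le W_h^+*g(y)+CMh^{1-r}$.*

*(ii) If $r<1/2$, $Dg\le M$ on $[y,y+h]$ and $\tilde Dg\le M$ on $[y-h,y]$, then $g(y)\ge W_h^-*g(y)-CMh^{1-r}$.*

**Proof.** By scaling we may take $h=1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. For $t>0$ put $\xi(t):=t^{-r}\chi(t)$ and $\zeta(t):=t^{-r}-\xi(t)$. Let $\zeta:=0$ on $(-\infty,0]$.

(i) Fubini's theorem gives $\int_0^1\xi(t)Dg(y-t)\,dt=g'*\Psi(y)$, where $\Psi=0$ on $(-\infty,0)$ and, for $s>0$,
$$
\Psi(s)=r\int_0^s\xi(t)(s-t)^{r-1}dt=r\int_0^1z^{-r}(1-z)^{r-1}\chi(sz)\,dz .
$$
The second expression shows that $\Psi$ jumps by $c_+:=\pi r/\sin(\pi r)$ at $0$ and has a bounded continuous derivative elsewhere. The first shows that $\Psi(s)\to0$ and $\Psi'(s)=O(s^{r-2})$ as $s\to\infty$. Hence $W^+:=-\Psi'/c_+$ has the stated properties. Partial integration yields
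$$
\int_0^1\xi(t)Dg(y-t)\,dt=c_+\,(g-W^+*g)(y).
$$
The left-hand side is at most $M/(1-r)$.

(ii) In the same way, $\int_0^1\xi(t)\bigl(Dg(y+t)+\tilde Dg(y-t)\bigr)dt=g'*\Theta(y)$ with the odd function
$$
\Theta(s):=r\int_0^\infty\xi(t)\bigl[(t+s)_+^{r-1}-(t-s)_+^{r-1}\bigr]dt .
$$
This formula shows that $\Theta(s)\to0$ and $\Theta'(s)=O(|s|^{r-2})$ as $|s|\to\infty$.

To find the jump at $0$, replace $\xi(t)$ with $t^{-r}$. The resulting integral does not depend on $s>0$, so let $s=1$. Truncate it at $t=N$, substitute $z=t/(1+t)$ in the first term and $z=1-1/t$ in the second, and let $N\to\infty$. This gives Euler's integral
$$
\int_0^1\frac{z^{-r}-z^{r-1}}{1-z}\,dz=-\pi\cot(\pi r).
$$
Therefore, for $s\neq0$,
$$
\Theta(s)=-\pi r\cot(\pi r)\operatorname{sign}(s)-r\int_0^\infty\bigl[\zeta(z-s)-\zeta(z+s)\bigr]z^{r-1}dz .
$$
The shifts of variable in the last term are permitted because both integrands tend to $0$ at infinity. That term is continuously differentiable on all of $\mathbb R$, since $\zeta$ is smooth and $|\zeta'(t)|\le C(1+|t|)^{-1-r}$.

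So $\Theta$ jumps by $-c_-$ at $0$, where $c_-:=2\pi r\cot(\pi r)$. As $r<1/2$, we have $c_->0$. The kernel $W^-:=\Theta'/c_-$ has the stated properties, and
$$
\int_0^1\xi(t)\bigl(Dg(y+t)+\tilde Dg(y-t)\bigr)dt=c_-\,(W^-*g-g)(y).
$$
This is the localised form of (1). Its left-hand side is at most $2M/(1-r)$. ∎

**Lemma 10.** *Let $0<r<1$ and $F\in\mathcal F_r$, and let $K\subset J(F)$ be a compact interval of positive length. There are $\varepsilon,\delta,M>0$ such that each $G\in\mathcal F_r$ with $\|G-F\|_\infty\le\varepsilon$ satisfies $K\subset J(G)$ and has a density $g\le M$ with*
$$
g\le W_h^+*g+Mh^{1-r}\quad\text{a.e. on }K,\text{ for }0<h\le\delta. \tag{5}
$$
*If $r<1/2$, then $g$ is continuous on $J(G)$, (5) holds everywhere on $K$, and*
$$
g\ge W_h^-*g-Mh^{1-r}\quad\text{on }K,\text{ for }0<h\le\delta, \tag{6}
$$
$$
|g(x)-g(y)|\le M|x-y|^{1-2r}\quad\text{for }x,y\in K. \tag{7}
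$$

**Proof.** Choose $\delta\in(0,1]$ with $[y_1,y_2]:=K+[-2\delta,2\delta]\subset J(F)$, and choose $y_0\in J(F)$ with $y_0<y_1$. For small $\varepsilon$ we have $[y_0,y_2]\subset J(G)$, and by Lemma 6, $A_G(y_0)/A_F(y_0)\in[1/2,2]$. The constants below do not depend on $G$.

*Step 1: Upper bounds for the second derivatives.* Let $\theta$ be the right derivative of $\log A_G$. For $x\ge y_1$,
$$
A_G(x)\le A_G(y_0)+(x-y_0)^r,\qquad 0\le\theta(x)\le\frac{\log\bigl(A_G(x)/A_G(y_0)\bigr)}{x-y_0}.
$$
Hence $A_G\theta^2\le M_0$ on $[y_1,\infty)$ for some constant $M_0$. Since $A_G'=A_G\theta$ with $\theta$ non-increasing, $A_G''\le M_0$ on $(y_1,\infty)$ in the sense of distributions. By reflection we may also assume that $B_G''\le M_0$ on $(-\infty,y_2)$.

Let $\psi$ be a smooth probability density supported by $[-1,1]$. For $0<\sigma<\delta$ put $g_\sigma(x):=\int\psi_\sigma(x-t)\,G(dt)$. By (2), $Dg_\sigma=(A_G*\psi_\sigma)''$, and likewise $\tilde Dg_\sigma=(B_G*\psi_\sigma)''$. Thus
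$$
Dg_\sigma\le M_0\ \text{ on }[\min K-\delta,\infty),\qquad\tilde Dg_\sigma\le M_0\ \text{ on }(-\infty,\max K+\delta]. \tag{8}
$$

*Step 2: Boundedness.* Lemma 9(i) with $h=\delta$ gives
$$
g_\sigma\le M_1:=\|W^+\|_\infty/\delta+CM_0\quad\text{on }[\min K,\infty).
$$
Its mirror image gives the same bound on $(-\infty,\max K]$. Letting $\sigma\downarrow0$, we see that $G$ has a density $g\le M_1$. Then $g_\sigma\to g$ almost everywhere and in $L^1$, so Lemma 9(i) yields (5).

*Step 3: Hölder continuity.* Let $r<1/2$, $y\in K$ and $M_2>\max(M_1,2M_0)$. Consider
$$
w(x):=g_\sigma(x)-g_\sigma(y)-M_2\Bigl(v\bigl((x-y)/\delta\bigr)+1/a\Bigr).
$$
Then $w(y)=0$, and $w(x)<0$ for $|x-y|\ge\delta$. Suppose that $w$ is positive somewhere. Then it has a global maximiser $x$ with $0<|x-y|<\delta$. If $x>y$, then (3), (4) and (8) give
$$
0\le Dw(x)\le M_0-M_2\delta^{r-1}/2<0 .
$$
If $x<y$, the same contradiction arises with $\tilde D$. Hence $w\le0$, and so
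$$
g_\sigma(x)-g_\sigma(y)\le M_2a^{-1}\delta^{-a}|x-y|^a\quad\text{for all }x,y\in K .
$$
It follows that $g$ has a Hölder continuous version on $K$. Applying this conclusion with $G$ in place of $F$ and arbitrary $K$ gives a version which is continuous on $J(G)$. For this version $g_\sigma\to g$ everywhere on $J(G)$. This proves (7), and (8) with Lemma 9 gives (5) and (6) everywhere on $K$. ∎

### 5.3 Perturbations

Now $r>0$ is arbitrary. We call $F$ *smoothed* if it is the convolution of some $F_0\in\mathcal F_r$ with $\mathcal N(0,\sigma^2)$, $\sigma>0$. Gaussian distributions are smoothed.

**Lemma 11.** *A smoothed $F$ belongs to $\mathcal F_r^\infty$, and there is an $\eta=\eta(F,r)>0$ with the following property. Let $w$ be even and absolutely continuous, vanish outside $[-1,1]$, and satisfy*
$$
f+w>0,\qquad\|w\|_1\le\eta,\qquad(I_rw)''\le\eta\ \text{ a.e. on }[-3,3].
$$
*Then $(f+w)/\int(f+w)$ is the density of a member of $\mathcal F_r$.*

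**Proof.** Let $A_0:=A_{F_0}$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Both $f$ and $A:=A_F=A_0*\varphi_\sigma$ are positive and smooth.

On $\{A_0>0\}$ the right derivative $\theta$ of $\log A_0$ is non-increasing. It is not constant, because $A_0(y)\sim y^r$ as $y\to\infty$. Let $Y$ have density $A_0(y)\varphi_\sigma(x-y)/A(x)$. Then
$$
(\log A)'(x)=\mathbb E\,\theta(Y),\qquad(\log A)''(x)=\sigma^{-2}\operatorname{Cov}(\theta(Y),Y)<0 .
$$
Together with the mirror statement this shows that $F\in\mathcal F_r^\infty$.

Next write $t_+^r=p_1(t)+p_2(t)$, where $p_1$ is bounded and supported by $[0,2]$, and $p_2$ is smooth and vanishes on $(-\infty,1]$. Then $A^{(j)}=p_1*f^{(j)}+p_2^{(j)}*f$. By Lemma 6, $f$ and its derivatives decay exponentially. Moreover,
$$
|p_2^{(j)}(x-t)|\le C(1+|x|)^{r-j}(1+|t|)^{|r-j|}.
$$
By dominated convergence, as $x\to\infty$, $x^{j-r}A^{(j)}(x)$ tends to $1$, $r$ and $r(r-1)$ for $j=0,1,2$, respectively. With $\omega(x):=1+|x|$ we conclude that, for some $c_0>0$,
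$$
|A^{(j)}|\le C\omega^{r-j}\ \ (j\le2),\qquad AA''-(A')^2\le-c_0\,\omega^{2r-2}\qquad\text{on }[-1,\infty). \tag{9}
$$

Let $H:=I_rw$, which vanishes on $(-\infty,-1]$. On $[-3,3]$ we have $|H|\le4^r\eta$. For $x\in[-1,2]$, the inequalities $H(x\pm1)\le H(x)\pm H'(x)+\eta/2$ then give $|H'(x)|\le C\eta$. For $x\ge2$ we may differentiate under the integral sign and use $\|w\|_1\le\eta$. Altogether, almost everywhere on $[-1,\infty)$,
$$
|H|\le C\eta\,\omega^r,\qquad|H'|\le C\eta\,\omega^{r-1},\qquad H''\le C\eta\,\omega^{r-2}.
$$
Since $A+H=I_r(f+w)>0$, it follows from (9) that, for $\eta\le1$,
$$
(A+H)(A+H)''-\bigl((A+H)'\bigr)^2\le(C\eta-c_0)\,\omega^{2r-2}\quad\text{a.e. on }[-1,\infty).
$$
For small $\eta$ this is negative. The function $\log(A+H)$ has a locally absolutely continuous derivative and equals $\log A$ on $(-\infty,-1]$. Hence it is concave. As $w$ is even, the same argument applies to the upper partial moment. Normalisation does not affect log-concavity. ∎

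**Lemma 12.** *Let $F$ be smoothed, and let $\eta$ be as in Lemma 11. Suppose that one of the following holds:*

*(a) $r\ge1/2$ and $-f(0)<c<0$;*

*(b) $r=1$ and $c=\eta$;*

*(c) $r>1$ and $c>0$.*

*Then there are $G_m\in\mathcal F_r^\infty$ with $\|g_m-f\|_1\to0$ and $g_m(0)\to f(0)+c$.*

**Proof.** It suffices to find functions $w$ as in Lemma 11 with $w(0)=c$ and arbitrarily small $\|w\|_1$. The resulting densities are bounded and continuous. Convolution with a sufficiently narrow Gaussian moves them into $\mathcal F_r^\infty$, and changes them arbitrarily little at $0$ and in $L^1$.

In case (a), choose $\delta\in(0,1]$ such that $f>|c|$ on $[-\delta,\delta]$. For $0<s<1/2$ let
$$
w(x):=|c|\,(1-2s)\,v_s(x/\delta)=|c|\bigl(\min(|x|/\delta,1)^{1-2s}-1\bigr).
$$
Then $w\ge w(0)=c$, so $f+w>0$. By Lemma 8,
$$
\|w\|_1\le2|c|(1-2s),\qquad D_sw\le|c|(1-2s)\,\delta^{s-1}1_{(0,\infty)}\quad\text{a.e.}
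$$
Formula (2) and the beta integral give, for almost all $x\le3$,
$$
\begin{aligned}
(I_rw)''(x)&=\frac{\Gamma(r+1)}{\Gamma(s+1)\Gamma(r-s)}\int_0^\infty D_sw(x-z)\,z^{r-s-1}dz\\
&\le\frac{\Gamma(r+1)\,3^{r-s}\,|c|\,\delta^{s-1}}{\Gamma(s+1)\Gamma(r-s+1)}\,(1-2s).
\end{aligned}
$$
The last fraction stays bounded as $s\uparrow1/2$, also when $r=1/2$. So $w$ has the required properties for $s$ close to $1/2$.

In cases (b) and (c), let $w(x):=c\,(1-|x|/h)_+$ with $h\downarrow0$. If $r=1$, then $(I_1w)''=w\le\eta$. If $r>1$, then
$$
(I_rw)''(x)\le c\,r(r-1)\int_{-h}^h(x-t)_+^{r-2}dt,
$$
which tends to $0$ uniformly on $[-3,3]$. ∎

### 5.4 Proofs of the main results

**Proof of Theorem 1.** (i) For $r>0$, the claim on the moment generating function is Lemma 6 with a constant sequence. For the inclusion we may assume that $d:=r'-r\le1$. Let $F\in\mathcal F_r$, and let $A$ be its lower partial moment of order $r$. The one of order $r'$ is a positive multiple of
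$$
SA(x):=\int_0^\infty A(x-t)t^{d-1}dt,
$$
and $(SA)'=S(A')$ almost everywhere. The kernel is not log-concave for $d<1$, so we argue with sign changes.

Let $\theta$ be the right derivative of $\log A$ on $\{A>0\}$. For $\kappa>0$ put $w:=A'-\kappa A=A(\theta-\kappa)$, with $w:=0$ where $A=0$. There is an $x_\kappa\in[-\infty,\infty]$ such that $w\ge0$ to its left and $w\le0$ to its right. Thus $Sw\ge0$ on $(-\infty,x_\kappa]$. On $(x_\kappa,\infty)$, the function $S(w_+)$ is non-increasing because $d\le1$. The negative part $A(\kappa-\theta)_+$ of $w$ is non-decreasing, and so is its image under $S$.

Consequently, once $Sw=S(A')-\kappa SA$ is negative, it stays negative. As $\kappa$ is arbitrary, $S(A')/SA$ is non-increasing on $\{A>0\}$. Hence $SA$ is log-concave. The upper partial moment is treated by reflection.

(ii) This is contained in Lemma 10.

(iii) Hölder continuity is (7). Let $\varphi$ be the standard Gaussian density. By Lemmas 8 and 11, for small $\eta'>0$ the density proportional to $\varphi+\eta'v$ defines a member of $\mathcal F_r$. It has the asserted cusp at $0$.

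(iv) By (ii), a Cauchy sequence in $\mathcal F_r$ converges uniformly to a continuous distribution function. The limit lies in $\mathcal F_r$ by Lemma 6, so the space is complete. For an open interval $Q$ with rational endpoints and $m\in\mathbb N$ let
$$
\mathcal O_{Q,m}:=\{G\in\mathcal F_r:\ G(y)-G(x)<(y-x)/m\text{ for some }x<y\text{ in }Q\}.
$$
This set is open. The smoothed distributions are dense in $\mathcal F_r$. By Lemma 12(a), shifted to a point of $Q$, each of them is a limit of members of $\mathcal O_{Q,m}$. So $\mathcal O_{Q,m}$ is dense. The set in question is the intersection of all $\mathcal O_{Q,m}$, and Baire's theorem applies. Finally, a density in this set which is continuous on $J(F)$ would vanish identically there, which is impossible. ∎

**Proof for the example in Section 2.** Let $p(x):=|x|^a1_{[|x|\le1]}$ with $a=1-2r$. The function $A:=I_rp$ is continuously differentiable. On $(-\infty,0]$ it agrees with the convolution of the log-concave functions $p1_{[-1,0]}$ and $t_+^r$. On $[1,\infty)$ it is concave. So it remains to consider $(0,1)$.

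Since $p=av+1_{[-1,1]}$, on this interval
$$
A''(x)=a\,Dv(x)+r(1+x)^{r-1}.
$$
By (4), this is positive and decreasing, with $A''(0+)=1-r$. Hence $(A')^2-AA''$ has the positive derivative $A'A''-AA'''$ on $(0,1)$. Now $A(0)=1/(2-r)$ and $A'(0)=r/(1-r)$. Thus $A$ is log-concave if and only if $r^2(2-r)\ge(1-r)^3$, that is, $r^2-3r+1\le0$. The upper partial moment is the mirror image of $A$. ∎

**Proof of Theorem 2.** Part (i) holds because, by Lemma 6, $F$ has positive distance from $\mathcal F_r$.

Let $F\in\mathcal F_r$ and $R_n:=\sup_{G\in\mathcal C_n}|G-F|$. Any distribution function $G$ between $L_n^o$ and $U_n^o$ satisfies $|G-F|\le R_n$. As in DKW, Fubini's theorem gives $\Delta_n(\phi)\le\int|\phi'|R_n$. By symmetry it suffices to bound the integral over $[0,\infty)$.

Fix $b\in(0,T_2)$. By Lemma 7, with probability tending to one,
$$
1-G(x)\le Ce^{-bx}\quad\text{for all }x\ge0\text{ and }G\in\mathcal C_n\cup\{F\}.
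$$
Then $R_n(x)\le\min(\varepsilon_n,Ce^{-bx})$. Taking $b>b_2$ proves the consistency in (ii).

Now assume Condition (∗). Put $\delta_n:=n^{-1/(2-2\gamma)}$ and $x_n:=b^{-1}\log(1/\delta_n)$. For $x\in[0,x_n]$ we have $\delta_n\le n^{-1/2}e^{-\gamma bx}$, whence $R_n(x)\le O_p(1)\,n^{-1/2}e^{-\gamma bx}$. In particular $1-G(x_n)=O_p(\delta_n)$, uniformly in $G\in\mathcal C_n\cup\{F\}$. Lemma 7 with $x'=x_n$ gives $R_n(x)\le O_p(1)e^{-bx}$ for $x\ge x_n$. The two bounds cross at $x_n$, so
$$
R_n(x)\le O_p(1)\min\bigl\{n^{-1/2}e^{-\gamma bx},\,e^{-bx}\bigr\}\quad\text{uniformly in }x\ge0 .
$$
Integration against $(1+x)^{k-1}$ proves (iii).

The minimum is at most the weighted geometric mean $n^{-\beta}\exp\bigl(-b(1-2\beta(1-\gamma))x\bigr)$. For $\beta$ as in (ii) we can choose $b<T_2$ with $b(1-2\beta(1-\gamma))>b_2$. This proves the rate in (ii). ∎

**Proof of Theorem 3.** Apply Lemma 10 to a compact interval in $J(F)$ which contains $K$ in its interior. With probability tending to one, its conclusions hold for all $G\in\mathcal C_n\cup\{F\}$.

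(i) Averaging $g-f$ over $[y,y+h]$ and using (7), we obtain
$$
|g(y)-f(y)|\le2\varepsilon_n/h+2Mh^{1-2r}
$$
for $y\in K$ and small $h$. The choice $h=\varepsilon_n^{1/(2-2r)}$ proves the claim for densities. The other two cases follow because $F$ and $1-F$ are bounded away from $0$ on $K$.

(ii) By (5), almost everywhere on $K$,
$$
g-f\le W_h^+*(g-f)+(W_h^+*f-f)+Mh^{1-r}.
$$
Since $f$ is bounded, and continuous on $J(F)$, the last two terms tend to $0$ uniformly on $K$ as $h\downarrow0$. For any smooth, compactly supported function $V$, the first term is at most $M\|W_h^+-V\|_1+\|V'\|_1\varepsilon_n$. Choose first $h$, then $V$, and let $n\to\infty$. ∎

**Proof of Theorem 4.** We may assume that $x_0=0$. For fixed $n$, $L^1$-convergence of densities implies convergence of the laws of the sample in total variation.

(i) Let $F$ be smoothed and $\varepsilon>0$. Lemma 12(a), with $c$ close to $-f(0)$, provides $G_m\in\mathcal F_r^\infty$ with $\|g_m-f\|_1\to0$ and $\lambda_{G_m}(0)\le\varepsilon$ for large $m$. Hence
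$$
\mathbb P_F(\ell_n\le\varepsilon)=\lim_m\mathbb P_{G_m}(\ell_n\le\varepsilon)\ge1-\alpha .
$$
Letting $\varepsilon\downarrow0$ proves the claim for smoothed $F$. Any $F\in\mathcal F_r$ with a density is the limit in total variation of $F*\mathcal N(0,\sigma^2)$ as $\sigma\downarrow0$, so the claim extends to it.

(ii) For $r>1$, argue in the same way with Lemma 12(c) and $c\to\infty$. For $r=1$, Lemma 12(b) gives $\lim_m\lambda_{G_m}(0)\ge\lambda_F(0)+\eta$. So the claim holds with the constant $\eta/2$. ∎

**Proof of Theorem 5.** Let $x_0=0$, $s_1:=1-2r$ and $s_2:=1-r$. Then $\rho_j=s_j/(2s_j+1)$.

(i) Put $h_j:=n^{-1/(2s_j+1)}$. Let $\mathcal D_n$ consist of all $G\in\mathcal F_r$ with $0\in J(G)$ such that
$$
\|G-\hat F_n\|_\infty\le\sqrt{\frac{\log(4/\alpha)}{2n}}\qquad\text{and}\qquad\Bigl(\int V\,d(\hat F_n-G)\Bigr)^2\le\frac{8}{\alpha n}\int V^2\,dG
$$
for each of the four functions $V(t)=W_{h_j}^\pm(-t)$. Let $\ell_n$ and $u_n$ be the infimum and supremum of $g(0)$ over $\mathcal D_n$, and let both be $0$ if $\mathcal D_n$ is empty.

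Massart's (1990) inequality states that $\mathbb P(\|\hat F_n-F\|_\infty>t)\le2e^{-2nt^2}$. Together with Chebyshev's inequality it shows that the true distribution is excluded with probability at most $\alpha/2+4\alpha/8$. So the interval is honest.

Apply Lemma 10 with $0$ in the interior of $K$. With probability tending to one, its conclusions hold for all $G\in\mathcal D_n\cup\{F\}$. Then $\int V^2dG\le C/h_j$, and hence
$$
W_{h_j}^\pm*(g-f)(0)=O_p\bigl((nh_j)^{-1/2}\bigr)=O_p(n^{-\rho_j})
$$
uniformly in $G\in\mathcal D_n$. By (5) and (6), for $j=1,2$,
$$
\sup_{G\in\mathcal D_n}|g(0)-f(0)|\le\max_\pm\bigl|W_{h_j}^\pm*f(0)-f(0)\bigr|+Mh_j^{1-r}+O_p(n^{-\rho_j}).
$$
Boundedness of $f$ and (7) give $|f(x)-f(0)|\le C|x|^{1-2r}$ on $\mathbb R$. Since $\int(1+|t|)^{r-2}|t|^{1-2r}dt<\infty$, the first term is $O(h_1^{s_1})$ for $j=1$. If $f$ is Lipschitz near $0$, then for $j=2$ it is at most
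$$
C\int(1+|t|)^{r-2}\min(h_2|t|,1)\,dt=O(h_2^{s_2}).
$$
As $h_j^{1-r}\le h_j^{s_j}=n^{-\rho_j}$, both rates follow.

(ii) We use the standard two-point argument for confidence intervals (cf. Low, 1997). Let $\varphi$ now be a Gaussian density, namely the standard one for $j=1$ and that of $F_2$ for $j=2$. For $0<h\le1$ and a small fixed $\eta'>0$ define
$$
\begin{aligned}
&p:=\varphi+\eta'v, && p_h:=\varphi+\eta'\max\{v,v(h)\} &&\text{if }j=1,\\
&p:=\varphi, && p_h:=\varphi+\eta'h^{1-r}v(\cdot/h) &&\text{if }j=2 .
\end{aligned}
$$

By Lemma 8 and scaling, $Dv\le1$ and $D[h^{1-r}v(\cdot/h)]\le1$ almost everywhere. The same bound holds for $\bar v:=\max\{v,v(h)\}$, by (3). Indeed, a point $x$ with $|x|<h$ minimises $\bar v$, so $D\bar v(x)\le0$. A point with $|x|>h$ minimises $\bar v-v$, so $D\bar v(x)\le Dv(x)$.

Thus we can fix $\eta'$, independently of $h$, such that $p,p_h\ge\varphi/2$ and Lemma 11 applies. After normalisation, $p$ and $p_h$ are the densities $f_j$ and $g_h$ of members $F_j$ and $G_h$ of $\mathcal F_r$.

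In both cases $p_h-p$ vanishes outside $[-h,h]$, and
$$
\|p_h-p\|_\infty=|p_h(0)-p(0)|=\eta'h^{s_j}/(1-2r).
$$
The normalising constants therefore differ by $O(h^{s_j+1})$. Hence, for small $h$ and some $c_1>0$,
$$
|g_h(0)-f_j(0)|\ge c_1h^{s_j},\qquad\int\frac{(g_h-f_j)^2}{f_j}\le Ch^{2s_j+1}.
$$
Take $h=b\,n^{-1/(2s_j+1)}$ with $b>0$. The total variation distance between the two laws of the sample is then at most
$$
t(b):=\bigl(\exp(Cb^{2s_j+1})-1\bigr)^{1/2}.
$$
So under $F_j$ an honest interval contains both $f_j(0)$ and $g_h(0)$ with probability at least $1-2\alpha-t(b)$. On that event its length is at least $c_1b^{s_j}n^{-\rho_j}$. Since $t(b)\to0$ as $b\downarrow0$, the assertion follows. ∎
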